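# PoolBlender: The Optimal Cost of Reusing Presampled Tokens in Differentially Private Prompt Perturbation

Claude

*Autonomous unpublished manuscript*

## Abstract

A prompt perturbation mechanism meets the same words many times. Fresh noise lets an observer recover a repeated word by averaging, while a presampled replacement reveals which tokens are equal. We determine the cost of preventing both attacks. Suppose each token is protected at budget $\varepsilon\ge1$, the vocabulary has $N$ words, and utility must be within $\alpha$ of the best private mechanism. We prove that the optimal worst-case privacy loss for all occurrences of a word, over unlimited use, is

$$\Theta\big(\min\{\varepsilon/\alpha^{p},\ \ln(N/\alpha)\}\big),$$

where $p=2$ if the budget is fixed and $p=5/2$ if budgets up to $\varepsilon$ are chosen online. The lower bound covers all mechanisms, regardless of running time or memory. The upper bound is attained by PoolBlender, which takes constant time per token. We also determine the time–space tradeoff of presampling. On large vocabularies, a sampler that evaluates $q\ll e^\varepsilon$ utilities per token needs $\Theta(\alpha^{-p}\ln(e^\varepsilon/q))$ stored bits per word.

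## 1 Introduction

Prompt perturbation protects text sent to a language model by replacing each token with a random substitute (Yue et al., 2021; Chen et al., 2023; Wu et al., 2025). The substitute usually comes from the exponential mechanism (McSherry & Talwar, 2007), which scans the vocabulary. PrivBlender (Anonymous, 2027) moves this scan offline. It stores two sampled substitutes and chooses between them with a coin whose bias depends on the requested budget. Its goals are constant online time, budgets chosen online, good utility, and a cumulative privacy loss that stays bounded under reuse.

Three obstacles arise when a single table serves all future prompts. (i) Reusing samples exposes equalities between tokens, which violates token-level privacy (Section 2.3). (ii) Resampling restores that guarantee but lets an observer average over the occurrences of a name. (iii) The best mechanism changes with the budget, so serving many budgets may expose more about each word. It is therefore unclear whether the four goals are compatible.

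We show that they are, and we find the price up to constant factors. Our contributions are the following.

1. **A tight tradeoff between token privacy, word privacy and utility.** Theorem 1 gives the smallest cumulative loss for a word, for every vocabulary size, every $\varepsilon\ge1$ and every sufficiently small utility loss $\alpha$. At a fixed budget, either kind of privacy alone costs no utility. On large vocabularies, the two together force a loss that decays only polynomially in the cumulative budget.
2. **An optimal constant-time mechanism.** PoolBlender stores $O(\alpha^{-5/2})$ tokens per word and can be reused indefinitely. For every bounded utility function and every supported budget, it is within $\alpha$ of the best private mechanism.
3. **A tight time–space tradeoff.** Theorem 2 determines how much any offline–online sampler must store, given how many utilities it evaluates online.

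Section 2 gives definitions and earlier work, and Section 3 states the theorems. Section 4 describes the mechanism, and Section 5 explains the lower bounds. Complete proofs are in the appendices.

## 2 Preliminaries

An *instance* consists of a public vocabulary $\mathcal V$ of $N\ge2$ words, a utility $u:\mathcal V^2\to[0,1]$, and a word distribution $\pi$. A *token* is one occurrence of a word. We write $z(S)=\sum_{y\in S}z(y)$ and $\ln_+z=\max\{0,\ln z\}$. All asymptotic notation hides absolute constants.

### 2.1 Differential Privacy for Prompts

A kernel $K$ maps a word $x$ to $y$ with probability $K(x,y)$. It is $\beta$-DP (Dwork et al., 2006) if $K(x,y)\le e^\beta K(x',y)$ for all $x,x',y$. Its utility is

$$U(K)=\sum_{x,y}\pi(x)K(x,y)u(x,y).$$

Let $\mathrm{OPT}(\beta)$ be the largest utility of a $\beta$-DP kernel. This is the value of a linear program with $N^2$ variables. The *regret* of a $\beta$-DP kernel is $\mathrm{OPT}(\beta)-U(K)\ge0$. Rows outside the support of $\pi$ may be omitted, since they can be filled by copying another row.

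We treat everything a user ever submits as one prompt $(x_1,\dots,x_n)$ of arbitrary length. Token $i$ has a public budget $\beta_i\in\mathcal B$. Throughout, $\varepsilon\ge1$ and $T=e^\varepsilon-1$. We consider two settings:

- **Fixed budget:** $\mathcal B=\{\varepsilon\}$, and we put $p=2$.
- **Online budgets:** $\mathcal B=[0,\varepsilon]$, and we put $p=5/2$.

A *mechanism* is any randomized map from a prompt and its budgets to $(y_1,\dots,y_n)\in\mathcal V^n$. The following requirements apply to every length and every budget sequence.

**Definition 1 (Privacy).** *A mechanism is* token-private *if changing $x_i$ alone changes each output probability by a factor of at most $e^{\beta_i}$. It has* word-level loss *$\Lambda$ if exchanging two words throughout the prompt changes each output probability by a factor of at most $e^\Lambda$.*

For example, word-level privacy covers replacing every "Alice" by a name that does not otherwise appear.

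**Definition 2 (Regret).** *A mechanism has regret $\alpha$ if $\mathbb E\,u(x_i,y_i)\ge\mathrm{OPT}(\beta_i)-\alpha$ for every $i$ when the tokens are drawn independently from $\pi$.*

No token-private mechanism exceeds this benchmark, because averaging over the other tokens leaves a $\beta_i$-DP kernel. Our upper bounds need only that each token has marginal law $\pi$.

### 2.2 Blends

A *blend* $(w,a)$ consists of weights $w:\mathcal V\to[0,\infty)$ and, for each input $x$, a probability vector $a_x\le w$. Its *size* is $k=w(\mathcal V)\ge1$. For each $t\ge0$ it defines a kernel

$$K_t(x,y)=\frac{t\,a_x(y)+w(y)}{t+k}.\tag{1}$$

Let $c$ be the utility of sampling from $w/k$, and let $c+h$ be the utility of sampling from $a_x$. As a function of $\theta=\ln t$, the utility of (1) is the *curve*

$$g(\theta)=c+h\,\frac{e^\theta}{e^\theta+k},\qquad\text{with}\qquad g'(\theta)=\frac{htk}{(t+k)^2}.\tag{2}$$

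If $h\ge0$, then $|g''|\le g'\le\min\{1/4,\,t/k\}$.

**Lemma 1.** *(a) The kernel $K_t$ is $\ln(1+t)$-DP.*

*(b) For $t>0$, every $\ln(1+t)$-DP kernel has the form (1). The blend can be chosen so that permuting the rows of the kernel permutes the $a_x$ and leaves $w$ unchanged.*

*(c) For each $t>0$, some optimal blend has $k\le N$ and $h\ge0$.*

This is a form of the privacy blanket decomposition (Balle et al., 2019), proved in Appendix A.1. It shows that $f(\theta):=\mathrm{OPT}(\ln(1+e^\theta))$ is the upper envelope of the curves (2). In particular, the nondecreasing function $f$ is $1/4$-Lipschitz.

### 2.3 Presampling under Differential Privacy

In the first deployment scenario of PrivBlender, two candidates are stored for each vocabulary word. The prompt $(x,x,x)$ then never produces three distinct outputs. Its neighbor $(x,x,x')$ does so with positive probability, provided $N\ge3$ and both candidates can be selected. Reusing that table therefore has infinite token-level loss. This does not contradict PrivBlender's mixing theorem, which concerns one token.

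Such leaks are familiar from memoization in telemetry (Ding et al., 2017). RAPPOR (Erlingsson et al., 2014) limits them by following a permanent randomization with a fresh one, and LOLOHA (Arcolezi et al., 2023) adds hashing. We borrow their two-stage design. Those protocols address frequency estimation. We know of no earlier tight bound for general utilities or online budgets.

Sampling candidates from a reference distribution is the basis of compression for locally private mechanisms (Feldman & Talwar, 2021; Shah et al., 2022). Our Lemma 2 is a variant of this idea. Shah et al. compress one report to $O(\varepsilon)$ bits at constant accuracy, whereas we bound what must be stored and revealed to produce unboundedly many reports. Lossless multiple release (Koufogiannis et al., 2016; Andersson et al., 2025) correlates releases of one input at several budgets, but does not hide whether two releases have the same input.

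## 3 The Cost of Reusing Presampled Outputs

Let $\Lambda^*(N,\varepsilon,\alpha)$ be the infimum of all $\Lambda$ such that every instance on $N$ words has a token-private mechanism with regret $\alpha$ and word-level loss $\Lambda$.

**Theorem 1 (Main Theorem).** *There is an absolute constant $\alpha_0>0$ such that, for all $N\ge2$, $\varepsilon\ge1$ and $0<\alpha\le\alpha_0$,*

$$\Lambda^*(N,\varepsilon,\alpha)=\Theta\Big(\min\Big\{\frac{\varepsilon}{\alpha^p},\ \ln\frac N\alpha\Big\}\Big),\qquad p=\begin{cases}2&\text{for a fixed budget,}\\5/2&\text{for online budgets.}\end{cases}$$

*The upper bound is attained with $O(1)$ time per token, $O(N\alpha^{-p})$ stored tokens, and a shared index of $O((\varepsilon+\ln\frac1\alpha)/\alpha)$ entries. The lower bound already holds for prompts of length $(N/\alpha)^{O(1)}$.*

Time is measured with unit-cost real arithmetic and random draws.

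At a fixed budget, independent sampling from an optimal kernel is token-private with zero regret. Storing one sample per word has word-level loss $2\varepsilon$, also with zero regret. Theorem 1 shows that asking for both guarantees costs regret $\Theta(\sqrt{\varepsilon/\Lambda})$, when $\Lambda\gg\varepsilon$ and the vocabulary is large. Online budgets raise this to $\Theta((\varepsilon/\Lambda)^{2/5})$. Once $\varepsilon/\alpha^p$ exceeds $\ln N$, the loss must be $\Omega(\ln N)$, the scale at which a word can be identified.

The same exponents govern storage, even without word-level privacy. A *$(b,q)$-sampler* consists of two randomized algorithms.

- The offline algorithm reads the instance and writes a table of at most $bN$ bits.
- The stateless online algorithm receives a word and a budget $\beta\in\mathcal B$. It reads the table freely, evaluates $u$ on at most $q$ pairs, and outputs a word.

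Every table that can be written must give a $\beta$-DP kernel. Appendix C shows that keeping the table secret does not help. Let $b^*$ be the least $b$ for which some sampler has expected regret at most $\alpha$ on every instance and at every budget.

**Theorem 2 (Time–Space Tradeoff).** *There is an absolute constant $c_0>0$ such that, if $0<\alpha\le\alpha_0$, $N\ge(e^\varepsilon/\alpha)^8$ and $1\le q\le c_0e^\varepsilon$, then*

$$b^*=\Theta\Big(\frac1{\alpha^p}\ln\frac{e^\varepsilon}q\Big).$$

Thus even $e^{\varepsilon/2}$ online evaluations save only a constant factor in space. Both lower bounds hold for utilities $u=1-d$ with $d$ a metric (Appendix D).

## 4 PoolBlender for Prompt Perturbation

Input-dependent supports rule out pure privacy (see Zamani et al., 2026), so all words must share their candidates. A *pool* is a sequence of $P$ words. Each input word has a *list* of $s$ distinct positions in the pool.

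**Online stage.** Given $x$ and $\beta$, put $t=e^\beta-1$. With probability $ts/(ts+P)$, output the word at a uniform position in the list of $x$. Otherwise, output the word at a uniform position in the pool. This is a blend with weight $1/s$ on each position. It is therefore $\beta$-DP whatever the pool and lists contain.

**Building one pool.** Start from a blend $(w,a)$ and draw the pool independently from $w/k$. For each $x$, independently mark each position holding a word $y$ with probability $a_x(y)/w(y)$. The list of $x$ consists of its first $s$ marked positions, padded with the first unmarked positions if necessary.

**Lemma 2.** *Let a blend have $h\ge0$, and suppose $g'\le\Gamma$ on an interval $I$. Put*

$$\eta=\frac{\alpha}{\Gamma+\alpha},\qquad s=\Big\lceil\frac{\Gamma+\alpha}{\alpha^2}\Big\rceil,\qquad P=\lceil(1+\eta)ks\rceil.$$

*Then $P\le3ks$, and the pool has expected utility at least $g(\theta)-3\alpha$ for every $\theta\in I$.*

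**Covering all budgets.** Different budgets may need different pools. By Lemma 2, long lists are needed only where utility grows quickly with the budget. Since utility is bounded, this cannot happen often.

**Lemma 3.** *Let $I=\{\ln T\}$ for a fixed budget and $I=[\ln\alpha,\ln T]$ for online budgets. There are intervals $I_1,\dots,I_m$ covering $I$, and blends with $h_j\ge0$ and $k_j\le\min\{N,T/\alpha\}$, such that $g_j\ge f-3\alpha$ on $I_j$. The list lengths given by Lemma 2 with $\Gamma_j=\max_{I_j}g_j'$ satisfy*

$$\sum_js_j\Big(1+\ln_+\frac{k_j}T\Big)=O(\alpha^{-p}).\tag{3}$$

PoolBlender builds one pool per interval and uses the pool whose interval contains $\ln t$. For $t<\alpha$, it uses the first pool. The construction solves $O((\varepsilon+\ln\frac1\alpha)/\alpha)$ linear programs.

**Protecting repeated words.** The *record* of a word is the tuple of its lists in all pools. Let $\mathcal R$ be the set of distinct records. As a final offline step, each word independently has its record replaced, with probability $\alpha$, by a uniform element of $\mathcal R$. These choices are secret and permanent. An observer of arbitrarily many outputs learns at most the randomized records, and (3) bounds $\ln|\mathcal R|$.

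## 5 Lower Bounds

### 5.1 From Prompts to Kernels

A general mechanism need not use a table. Its behavior on a long prompt nevertheless defines one, through the empirical frequencies of input–output pairs.

**Lemma 4.** *Let $\pi$ be uniform on $X\subseteq\mathcal V$, and let $\beta^{(1)},\dots,\beta^{(J)}\in\mathcal B$ be at least $\ln2$. Suppose a token-private mechanism has regret $\alpha$ and word-level loss $\Lambda$. Then there are jointly random kernels $K^{(1)},\dots,K^{(J)}$ with inputs in $X$ such that:*

*(a) $K^{(j)}$ is always $\beta^{(j)}$-DP and has expected regret at most $4\alpha$;*

*(b) exchanging two given rows in all the kernels changes their joint law by a factor of at most $e^\Lambda$.*

*Only prompts of length $J(N/\alpha)^{O(1)}$ are used.*

### 5.2 A Hard Vocabulary

Assume $N\ge(e^\varepsilon/\alpha)^8$. Set

$$C_1=33200,\qquad \delta=5\sqrt{C_1\alpha},\qquad \tau=(3000\,C_1\alpha)^2,\qquad \zeta=N^{-1/4}.$$

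Note that $\zeta T\le\alpha$. Let $J=1$ for a fixed budget and $J=1+\lfloor1/(10\delta)\rfloor$ for online budgets. In both cases $J/\tau=\Theta(\alpha^{-p})$. For $1\le j\le J$, put

$$v_j=1-(j-1)\delta\in[0.9,1],\qquad t_j=Tv_j^2,\qquad \rho_j=\frac1{t_j}\le\bar\rho:=\frac1{0.81T}<0.72.$$

Choose disjoint blocks $Y_1,\dots,Y_J$ of $\lceil T/\alpha^2\rceil$ words each. Their union $Y$ has $O(N^{5/16})$ words. Let $\pi$ be uniform on $X=\mathcal V\setminus Y$, which has at least $N/2$ words. We write $\langle\cdot\rangle$ for the average over $x\in X$.

Let $G\subseteq Y$ contain each word of $Y_j$ independently with probability $\rho_j$. Give each $x\in X$ an independent copy $G_x$, its set of *good substitutes*. Put $u(x,y)=u(y,x)=v_j$ for $y\in G_x\cap Y_j$, and let $u$ vanish elsewhere.

Call the instance *regular* if, for every $z\in\mathbb R^Y$ and every half-line $H$,

$$\big|\langle\mathbf 1[z(G_x)\in H]\rangle-\Pr[z(G)\in H]\big|\le\zeta.\tag{4}$$

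For a class of sets of VC dimension $D$, the expected largest deviation of $n$-sample frequencies from probabilities is $O(\sqrt{D/n})$ (Vershynin, 2018, Theorem 8.3.23). Halfspaces in $\mathbb R^Y$ have dimension $|Y|+1$, which gives $O(N^{-11/32})$ here. For small $\alpha_0$, the instance is therefore regular with probability at least $0.99$.

### 5.3 Near-Optimal Kernels Need Long Lists

**Lemma 5.** *On a regular instance, suppose a blend has regret at most $80\alpha$ at $t=t_j$. Let $L=\{y\in Y_j:w(y)\le\tau\}$. Then*

$$\frac t{t+k}\ge\frac1{20}\qquad\text{and}\qquad\langle a_x(G_x\cap L)\rangle\ge0.9.$$

The intuition is that $w(G_x)$ must be within $O(\alpha)$ of $1$. Less weight forces $x$ onto bad substitutes, and more weight needlessly enlarges the data-independent part of (1). Such concentration requires individual weights of size $O(\alpha^2)$. Each word must therefore use $\Omega(\alpha^{-2})$ good substitutes, each of which carries $\Omega(\varepsilon)$ bits about it. The values $v_j$ force $\Theta(\alpha^{-1/2})$ different budgets to use different blocks, which gives the exponent $5/2$.

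## 6 Conclusion

Presampling can provide constant online time, near-optimal utility, token privacy and bounded word-level loss together. Theorems 1 and 2 give its optimal privacy and storage costs up to constant factors.

The lower bounds are worst-case, and their constants are not optimized. We have not run experiments. A natural next question is how much smaller the costs are for particular embeddings, such as low-dimensional Euclidean ones. Another is to find the corresponding tradeoff under metric differential privacy.

## References

J. D. Andersson, L. Retschmeier, B. Nelson, and R. Pagh. Private lossless multiple release. arXiv:2505.22449, 2025.

Anonymous. PrivBlender: Efficient differentially private prompt perturbation via budget mixing. Under review at *ICLR*, 2027.

H. H. Arcolezi, C. Pinzón, C. Palamidessi, and S. Gambs. Frequency estimation of evolving data under local differential privacy. In *EDBT*, 2023.

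B. Balle, J. Bell, A. Gascón, and K. Nissim. The privacy blanket of the shuffle model. In *CRYPTO*, 2019.

S. Chen et al. A customized text sanitization mechanism with differential privacy. In *Findings of ACL*, 2023.

K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. In *FOCS*, 2020.

B. Ding, J. Kulkarni, and S. Yekhanin. Collecting telemetry data privately. In *NeurIPS*, 2017.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. In *TCC*, 2006.

Ú. Erlingsson, V. Pihur, and A. Korolova. RAPPOR: Randomized aggregatable privacy-preserving ordinal response. In *CCS*, 2014.

C.-G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 5, 1966.

V. Feldman and K. Talwar. Lossless compression of efficient private local randomizers. In *ICML*, 2021.

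F. Koufogiannis, S. Han, and G. J. Pappas. Gradual release of sensitive data under differential privacy. *Journal of Privacy and Confidentiality*, 7(2), 2016.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

G. Rote. The convergence rate of the sandwich algorithm for approximating convex functions. *Computing*, 48, 1992.

A. Shah, W.-N. Chen, J. Ballé, P. Kairouz, and L. Theis. Optimal compression of locally differentially private mechanisms. In *AISTATS*, 2022.

T. Steinke, M. Nasr, and M. Jagielski. Privacy auditing with one (1) training run. In *NeurIPS*, 2023.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

H. Wu, W. Dai, L. Wang, and Q. Yan. Cape: Context-aware prompt perturbation mechanism with differential privacy. In *ICML*, 2025.

X. Yue et al. Differential privacy for text analytics via natural text sanitization. In *Findings of ACL*, 2021.

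A. Zamani, P. Sadeghi, and M. Skoglund. Sparse kernel mechanisms for locally differentially private discrete channels. arXiv:2610.07993, 2026.

## A Proofs of the Lemmas

Throughout the appendices, $\alpha_0$ is a sufficiently small absolute constant.

### A.1 Proof of Lemma 1

(a) The numerator of (1) lies between $w(y)$ and $(1+t)w(y)$.

(b) Let $\nu(y)=\min_xK(x,y)$ and $\mu=\nu(\mathcal V)$. If $\mu=1$, take $w=a_x=\nu$. Otherwise take

$$w=\frac{t\nu}{1-\mu},\qquad a_x=\frac{K(x,\cdot)-\nu}{1-\mu}.$$

Privacy gives $a_x\le w$. Since $t+k=t/(1-\mu)$, equation (1) holds. The construction commutes with row permutations.

(c) Let $\bar u(y)=\sum_x\pi(x)u(x,y)$. A constant output is private, so $\bar u(y)\le\mathrm{OPT}$. The utility of an optimal blend is a weighted average of $c+h$, with weight $t$, and the values $\bar u(y)$, with weights $w(y)$. Lowering each $w(y)$ to $\max_xa_x(y)\le1$ cannot decrease this average, so we may assume $k\le N$. Finally, $c\le\mathrm{OPT}=c+ht/(t+k)$ gives $h\ge0$. □

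### A.2 Proof of Lemma 2

Since $1/s\le\eta\alpha$, the size $k'=P/s$ of the new blend satisfies $k\le k'\le(1+2\eta)k\le3k$.

Fix $x$. Each position is marked independently with probability $1/k$. Given the marks, every marked entry has law $a_x$. The number $B$ of marks satisfies $(1+\eta)s\le\mathbb EB\le3s$ and $\operatorname{Var}B\le3s$. The inequality $(z-d)_+\le z^2/(4d)$, with $z=\mathbb EB-B$ and $d=\mathbb EB-s$, gives

$$\frac{\mathbb E(s-B)_+}s\le\frac{3s}{4\eta s^2}\le\alpha.$$

So the expected fraction of padding is at most $\alpha$. Averaged over $x\sim\pi$, a uniform list entry has expected utility at least $c+h-\alpha$. A uniform pool entry has expected utility $c$. The loss relative to $g(\theta)$ is therefore at most

$$\alpha+h\Big(\frac t{t+k}-\frac t{t+k'}\Big)\le\alpha+2\eta\frac{htk}{(t+k)^2}\le\alpha+2\eta\Gamma\le3\alpha.\qquad\square$$

### A.3 Proof of Lemma 3

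For online budgets, we adapt the approximation of a convex function by $O(\alpha^{-1/2})$ tangents (see Rote, 1992).

**Construction.** Consider the grid points $\ln\alpha+i\alpha$ in $I$, and let $\theta_1=\ln\alpha$. Given $\theta_j$, take an optimal blend there as in Lemma 1(c), with curve $g_j$. Let $\theta_{j+1}$ be the first later grid point at which $f-g_j>\alpha$. If there is none, set $m=j$ and $\theta_{m+1}=\ln T$.

Put $I_j=[\theta_j,\theta_{j+1}]$. Since $f$ is $1/4$-Lipschitz and $g_j$ is nondecreasing, $f-g_j\le5\alpha/4$ on $I_j$.

**Counting intervals.** Write $\Delta_j=\theta_{j+1}-\theta_j$ and $\gamma_j=g_j'(\theta_j)$. For $j<m$, the function $g_{j+1}-g_j$ is nonpositive at $\theta_j$ and exceeds $\alpha$ at $\theta_{j+1}$. Its derivative therefore exceeds $\alpha/\Delta_j$ somewhere in $I_j$. Using $|g''|\le g'\le1/4$ to move from that point to the endpoints, we obtain

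$$\gamma_{j+1}\ge e^{-\Delta_j}\gamma_j,\qquad\gamma_{j+1}\ge\gamma_j+\frac\alpha{\Delta_j}-\frac{\Delta_j}4.\tag{5}$$

Integrating $g_j'(\theta)\ge\gamma_je^{-(\theta-\theta_j)}$ gives

$$f(\theta_{j+1})-f(\theta_j)\ge\alpha+(1-e^{-\Delta_j})\gamma_j.\tag{6}$$

In particular, $m\le1+1/\alpha$.

Call $I_j$ *short* if $\Delta_j<\sqrt\alpha$, and *long* otherwise. By (5) and (6), the sequence $f(\theta_j)+\gamma_j\in[0,5/4]$ is nondecreasing. It grows by at least $3\sqrt\alpha/4$ across every short interval with $j<m$. Hence there are $O(\alpha^{-1/2})$ short intervals.

**Summing slopes.** A long interval contains a segment of length $\sqrt\alpha/2$ with a maximizer of $g_j'$ at one end. Thus

$$f(\theta_{j+1})-f(\theta_j)\ge g_j(\theta_{j+1})-g_j(\theta_j)\ge(1-e^{-\sqrt\alpha/2})\Gamma_j.$$

Summing over long intervals, and using $\Gamma_j\le1/4$ on short ones, gives $\sum_j\Gamma_j=O(\alpha^{-1/2})$.

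Next, $\Gamma_j\le e^{\theta_{j+1}}/k_j$ implies $\Gamma_j\ln_+(k_j/T)\le e^{\theta_{j+1}}/T\le1$. The right endpoints of long intervals are at least $\sqrt\alpha$ apart, so their terms are dominated by a geometric series with ratio $e^{-\sqrt\alpha}$. Hence $\sum_j\Gamma_j\ln_+(k_j/T)=O(\alpha^{-1/2})$ as well.

**Removing large blends.** If $k_j>T/\alpha$, replace the blend by the size-one blend that always samples from $w/k_j$. By (2), this loses at most $\alpha$, and it makes $\Gamma_j=0$. Since $s_j\le\Gamma_j/\alpha^2+2/\alpha$, the sum in (3) is at most

$$O(\alpha^{-5/2})+\frac{2m}\alpha\Big(1+\ln\frac1\alpha\Big)=O(\alpha^{-5/2}).$$

For a fixed budget, take one optimal blend at $T$ and make the same replacement if necessary. Then $\Gamma(1+\ln_+(k/T))\le2$ and $m=1$, so the sum is $O(\alpha^{-2})$. □

### A.4 Proof of Lemma 4

Draw all tokens independently from $\pi$, and give $n$ positions each of the budgets $\beta^{(j)}$. Let $\widehat K^{(j)}(x,y)$ be $|X|/n$ times the number of positions in group $j$ with $(x_i,y_i)=(x,y)$. Fix $j$ and drop the superscript. Put $\eta=\alpha/(6N)$, and let $E$ be the event that

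$$|\widehat K(x,\mathcal V)-1|\le\eta\quad\text{and}\quad e^{-\beta}\widehat K(x,y)-\widehat K(x',y)\le\eta\qquad\text{for all }x,x',y.\tag{7}$$

We bound its failure probability by a posterior argument, as in Steinke et al. (2023). Condition on the whole output and on all tokens except $x_i$. By Bayes' rule and token privacy, the posterior probabilities of any two values of $x_i$ differ by a factor of at most $e^\beta$. Thus

$$D_i=\mathbf 1[y_i=y]\big(e^{-\beta}\mathbf 1[x_i=x]-\mathbf 1[x_i=x']\big)\in[-1,1]$$

has nonpositive conditional mean. Given the output, the partial sums of the $D_i$ over the group therefore form a supermartingale. Azuma's inequality, with Hoeffding's inequality for the row sums, gives

$$\Pr[E^c]\le(N^3+2N)\exp\big(-n\eta^2/(2N^2)\big).$$

This is at most $\alpha$ for some $n=(N/\alpha)^{O(1)}$.

On $E$, normalize the rows of $\widehat K$ to get $\widetilde K$, and put $K(x,y)=(1-\alpha)\widetilde K(x,y)+\alpha/N$. Off $E$, let $K$ be the uniform kernel. Normalization moves each row by at most $\eta$ in $\ell_1$. So on $E$,

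$$e^{-\beta}K(x,y)-K(x',y)\le3\eta-(1-e^{-\beta})\alpha/N\le0.$$

Hence $K$ is always $\beta$-DP.

The quantity $U(\widehat K)\in[0,1]$ is the average of $u(x_i,y_i)$ over the group, so its expectation is at least $\mathrm{OPT}(\beta)-\alpha$. Normalizing, mixing, and the event $E^c$ each cost at most a further $\alpha$. This proves (a).

Exchanging two words of $X$ preserves the probability of a prompt. It therefore changes the probability of each prompt–output pair by a factor of at most $e^\Lambda$. It also exchanges the corresponding rows of every $K^{(j)}$. This proves (b). □

### A.5 Proof of Lemma 5

Put

$$\lambda=\frac{t+1}{2Tv_j}=\frac{v_j(1+\rho_j)}2\in[0.45,1].$$

The AM–GM inequality gives $\lambda\ge T^{-1/2}$. Since $T\ge e-1$, every $\ell$ satisfies

$$\rho_\ell v_\ell\le\frac1{0.9T}\le0.85\lambda.\tag{8}$$

By (4), each $y\in Y_\ell$ lies in a fraction $\rho_\ell\pm\zeta$ of the sets $G_x$.

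**Step 1: the optimum is at least $\lambda-2\alpha$.** Let $w^*$ be uniform on $Y_j$ with total weight $t>1$. Then $w^*(G)$ has mean $1$ and variance at most $t/|Y_j|\le\alpha^2$. Choose probability vectors $a_x^*\le w^*$ with $a_x^*(G_x)=\min\{1,w^*(G_x)\}$. Integrating (4) over thresholds gives $\langle a_x^*(G_x)\rangle\ge1-\alpha-\zeta$. This blend has utility at least

$$\tfrac12v_j(1-\alpha-\zeta)+\tfrac12v_j(\rho_j-\zeta)\ge\lambda-2\alpha.$$

The blend in the lemma therefore has utility $U\ge\lambda-82\alpha$. By (8), also $U\le t/(t+k)+0.85\lambda+\zeta$. Hence $t/(t+k)\ge0.0675-83\alpha\ge1/20$, which is the first claim.

**Step 2: decomposing the regret.** Define

$$A_\ell=\langle a_x(G_x\cap Y_\ell)\rangle,\qquad W_\ell=\langle w(G_x\cap Y_\ell)\rangle\ge A_\ell.$$

Then $(t+k)U=\sum_\ell v_\ell(tA_\ell+W_\ell)$. Also $W_\ell\le(\rho_\ell+\zeta)w(Y_\ell)$, so $\sum_\ell t_\ell W_\ell\le(1+\alpha)k$. Using $t+1=2\lambda Tv_j$, we obtain

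$$\begin{aligned}(t+k)(\lambda-U)+\alpha k&\ge\lambda t+\lambda\sum_\ell t_\ell W_\ell-\sum_\ell v_\ell(tA_\ell+W_\ell)\\&=\lambda t\Big(1-\sum_\ell A_\ell\Big)+\sum_\ell(\lambda t_\ell-v_\ell)(W_\ell-A_\ell)+\lambda T\sum_\ell(v_j-v_\ell)^2A_\ell.\end{aligned}$$

The left side is at most $20T\cdot83\alpha$. The coefficients $\lambda t$, $\lambda t_\ell-v_\ell$ and $\lambda T$ are all at least $T/20$, the second by (8). Therefore

$$\langle1-a_x(G_x)\rangle+\langle w(G_x)-a_x(G_x)\rangle+\delta^2\sum_{\ell\ne j}A_\ell\le C_1\alpha.$$

Both quantities inside the averages are nonnegative for every $x$. It follows that

$$A_j\ge1-C_1\alpha-\tfrac1{25}\ge0.95,\qquad\langle|w(G_x)-1|\rangle\le C_1\alpha.\tag{9}$$

**Step 3: large weights contribute little.** We use characteristic functions, following Esseen (1966). Let $S=w(G)$. By (9) and (4), integrated over thresholds,

$$\kappa:=\mathbb E\min\{2,|S-1|/\sqrt\tau\}\le\tfrac1{3000}+4\zeta.$$

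For $0\le\xi\le1/\sqrt\tau$, this gives $|\mathbb Ee^{i\xi S}|\ge1-\kappa$. Write $\rho_y=\Pr[y\in G]<0.72$. Independence gives

$$|\mathbb Ee^{i\xi S}|^2=\prod_{y\in Y}\Big(1-2\rho_y(1-\rho_y)\big(1-\cos\xi w(y)\big)\Big)\le\exp\Big(-\frac12\sum_{y\in Y}\rho_y\big(1-\cos\xi w(y)\big)\Big).$$

Hence $\sum_y\rho_y(1-\cos\xi w(y))\le-4\ln(1-\kappa)\le8\kappa$. Average over $\xi\in[0,1/\sqrt\tau]$ and use $1-(\sin z)/z\ge\min\{z^2,1\}/7$. This yields

$$\sum_{y\in Y}\rho_y\min\{w(y)^2/\tau,1\}\le56\kappa.$$

If $w(y)>\tau$, then $a_x(y)\le\min\{w(y),1\}\le\min\{w(y)^2/\tau,1\}$. Each $y$ lies in a fraction at most $2\rho_y$ of the sets $G_x$. So the words with $w(y)>\tau$ contribute at most $112\kappa\le0.05$ to $A_j$. Together with (9), this proves the second claim. □

## B Proof of Theorem 1

### B.1 Upper Bound

**Token privacy and cost.** Given all offline choices, PoolBlender processes tokens independently with $\beta_i$-DP kernels. It is therefore token-private. By (3), it stores

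$$\sum_j(Ns_j+P_j)\le4N\sum_js_j=O(N\alpha^{-p})$$

tokens. An array indexed by the grid of Appendix A.3 finds the correct pool in constant time. One coin and one lookup then produce the output.

**Regret.** Lemmas 2 and 3 each cost $3\alpha$, and randomizing the records costs $\alpha$. For $t\le\alpha$, the list is used with probability at most $\alpha$. So the utility at such $t$ is within $\alpha$ of the utility at $t=\alpha$, while the optimum is no larger. The total regret is at most $8\alpha$.

**Word-level loss.** Condition on the pools and the original records. The randomized records are independent, and each takes every value in $\mathcal R$ with probability at least $\alpha/|\mathcal R|$. Exchanging two of them changes their joint law by a factor of at most $(|\mathcal R|/\alpha)^2$. The output depends on the prompt only through the sequence of its tokens' records. Hence $\Lambda\le2\ln(|\mathcal R|/\alpha)$.

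Clearly $|\mathcal R|\le N$. By (3), we also have

$$\ln|\mathcal R|\le\sum_j\ln\binom{P_j}{s_j}\le\sum_js_j\ln(3ek_j)=O(\varepsilon\alpha^{-p}).$$

Running the construction with $\alpha/8$ proves the upper bound.

### B.2 Lower Bound for $N\ge(e^\varepsilon/\alpha)^8$

Fix a regular instance. Apply Lemma 4 with $\beta^{(j)}=\ln(1+t_j)$, and write each $K^{(j)}$ as a blend $(w^{(j)},a^{(j)})$ by Lemma 1(b). For $x\in X$, define a random vector $z_x\in\mathbb R^Y$ by

$$z_x(y)=a_x^{(j)}(y)\,\mathbf 1[w^{(j)}(y)\le\tau]\qquad(y\in Y_j).$$

Its entries lie in $[0,\tau]$ and sum to at most $J$. By Lemmas 4(b) and 1(b), the laws of $z_x$ and $z_{x'}$ are within a factor $e^\Lambda$ of each other.

By Markov's inequality, each $K^{(j)}$ has regret at most $80\alpha$ with probability at least $0.95$. Lemma 5 then gives $\mathbb E\langle z_x(G_x)\rangle\ge0.855J$. Since $z_x(G_x)\le J$, any fixed $x_0\in X$ satisfies

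$$\tfrac14\le\big\langle\Pr[z_x(G_x)\ge0.8J]\big\rangle\le e^\Lambda\,\mathbb E\big\langle\mathbf 1[z_{x_0}(G_x)\ge0.8J]\big\rangle.\tag{10}$$

Now fix any $z$ with entries in $[0,\tau]$ and sum at most $J$. For $\mu>0$, convexity gives $\mathbb Ee^{\mu z(G)/\tau}\le\exp(\bar\rho(e^\mu-1)J/\tau)$. Taking $e^\mu=0.8/\bar\rho$ yields

$$\Pr[z(G)\ge0.8J]\le\exp\Big(-\frac J\tau\Big[0.8\ln\frac{0.8}{\bar\rho}-0.8+\bar\rho\Big]\Big).$$

The bracket is a continuous positive function of $\varepsilon\ge1$, asymptotic to $0.8\varepsilon$. It is therefore at least $c_1\varepsilon$ for an absolute constant $c_1>0$.

Regularity holds for all $z$ simultaneously, so (10) gives $1/4\le e^\Lambda(e^{-c_1\varepsilon J/\tau}+\zeta)$. Thus

$$\Lambda\ge\min\{c_1\varepsilon J/\tau,\ \tfrac14\ln N\}-\ln8.$$

This is the required bound, because $J/\tau=\Theta(\alpha^{-p})$ and $\ln(N/\alpha)\le2\ln N$.

### B.3 Lower Bound for $N<(e^\varepsilon/\alpha)^8$

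Here $\ln(N/\alpha)\le8\min\{\varepsilon,\ln N\}+9\ln(1/\alpha)$. It therefore suffices to prove

$$\Lambda\ge\min\{\varepsilon,\ln N\}+\ln(1/\alpha)-O(1).\tag{11}$$

Take $u(x,y)=\mathbf 1[x=y]$, and let $\pi$ be uniform on a set $X$ of $n_0=\min\{N,\lfloor e^\varepsilon\rfloor\}\ge2$ words. Randomized response on $X$ has utility $\lambda=(T+1)/(T+n_0)$. We have $\lambda\ge1/2$ and $\lambda-1/n_0\ge1/6$.

For any blend at $t=T$, put $A=\langle a_x(x)\rangle$. Then $k\ge n_0A$ and $(T+k)U\le TA+k/n_0$. Consequently,

$$(T+k)(\lambda-U)\ge T(\lambda-A)+n_0A(\lambda-1/n_0)=T\lambda(1-A).$$

If $\lambda-U\le1/12$, then $U\le T/(T+k)+1/n_0$ gives $T/(T+k)\ge1/12$, and hence $1-A\le24(\lambda-U)$. If $\lambda-U>1/12$, this last inequality is trivial.

Apply it to the random kernel of Lemma 4 at budget $\varepsilon$, and put $Q(x,y)=\mathbb Ea_x(y)$. Then $\langle Q(x,x)\rangle\ge1-96\alpha$. Lemma 4(b) gives $Q(x',x)\ge e^{-\Lambda}Q(x,x)$. Therefore

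$$96\alpha\ge\frac1{n_0}\sum_{\substack{x,x'\in X\\x\ne x'}}Q(x',x)\ge e^{-\Lambda}(n_0-1)(1-96\alpha).$$

Since $n_0-1\ge\min\{N,e^\varepsilon\}/4$, this proves (11) and completes the proof of Theorem 1. □

## C Proof of Theorem 2

**Upper bound.** Build PoolBlender with parameter $\alpha/8$, without randomizing the records. Divide each pool into $\lceil P_j/q\rceil$ groups of at most $q$ positions. If the list of $x$ has $r$ positions in a group, replace them by the $r$ positions of that group with the highest utility for $x$, breaking ties by position. The list still has $s_j$ distinct positions, so privacy is preserved. Utility does not decrease.

Store only the number of list positions in each group. To sample from the list, choose a group in proportion to its count $r$, evaluate $u(x,\cdot)$ on that group, and output a uniform one of its best $r$ entries. By (3), the number of bits per word is

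$$\sum_j\Big\lceil\log_2\binom{s_j+\lceil P_j/q\rceil}{s_j}\Big\rceil=O\Big(\sum_js_j\ln\Big(2+\frac{k_j}q\Big)\Big)=O\Big(\alpha^{-p}\ln\frac{e^\varepsilon}q\Big).$$

The pools, their parameters and the index take $O(T\alpha^{-7/2}\log N)=O(N)$ further bits in total.

**Lower bound.** We run many queries and take a union bound over tables. This is the multi-instance method for algorithms with advice (see Chung et al., 2020).

Draw the instance of Section 5.2 and run the offline algorithm. For each $x\in X$ and $j\le J$, run the online algorithm $r=\lceil1/\tau\rceil$ times at budget $\ln(1+t_j)$. After each run, also evaluate $u$ on the input–output pair. There are $n=|X|Jr=\Theta(N\alpha^{-p})$ runs and at most $2qn$ evaluations. Let $D\le n$ be the number of distinct input–output pairs $(x,y)$ with $y\in G_x$.

Suppose the instance is regular and the table has regret at most $80\alpha$ at $t_j$. For each $j$, this has probability at least $0.99\cdot0.95$. By Lemma 5, the kernel satisfies $K(x,y)\ge a_x(y)/20$. For $y\in L$ we have $a_x(y)\le\tau$, so the pair $(x,y)$ occurs with probability at least

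$$1-e^{-a_x(y)/(20\tau)}\ge\frac{a_x(y)}{40\tau}\ge\frac{r\,a_x(y)}{80}.$$

Summing over $x$, over $y\in G_x\cap L$, and over the disjoint blocks gives

$$\mathbb ED\ge0.99\cdot0.95\cdot0.9\cdot n/80\ge n/100.$$

With $R=\lceil n/200\rceil$, it follows that $\Pr[D\ge R]\ge1/200$.

Now run the same experiment with a fixed string in place of the table. Each newly examined membership "$y\in G_x$" holds with conditional probability at most $\bar\rho$. The probability of finding $R$ true memberships is thus at most

$$\binom{2qn}R\bar\rho^{\,R}\le(400e\,q\bar\rho)^R\le(C_2qe^{-\varepsilon})^R$$

for an absolute constant $C_2\ge2$. The online coins are independent of the table, so a union bound over strings gives

$$\tfrac1{200}\le2^{bN+1}(C_2qe^{-\varepsilon})^R.$$

For $q\le e^\varepsilon/C_2^2$, this implies $b=\Omega(\alpha^{-p}\ln(e^\varepsilon/q))$. □

**Secret tables.** Suppose we require only that unlimited reuse of a hidden table be token-private. By Appendix A.4, for every $\eta>0$, condition (7) holds with probability tending to $1$ as the prompt grows. Given the table, $\widehat K$ converges to that table's kernel. So every table of positive probability gives a private kernel on $X$, which is all the lower bound uses.

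## D Metric Utilities

The utility in Appendix B.3 is one minus the discrete metric.

For the other lower bounds, build the instance of Section 5.2 with $4\alpha$ in place of $\alpha$. Put $d(x,x)=0$ and $d(x,y)=1-u(x,y)/2$ for $x\ne y$. The function $d$ is symmetric and its nonzero values lie in $[1/2,1]$, so it is a metric. Moreover,

$$1-d(x,y)=\tfrac12u(x,y)+\mathbf 1[x=y].$$

Every $\varepsilon$-DP kernel satisfies $\langle K(x,x)\rangle\le e^\varepsilon/|X|\le\alpha$. Regret $\alpha$ for $1-d$ therefore implies regret at most $4\alpha$ for $u$. One evaluation of $u$ simulates one evaluation of $1-d$. Both lower bounds follow, after reducing $\alpha_0$ by a factor of four. □
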